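\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cqneg}{\texttt{CQ}^{\neg}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sfhow}{\textsf{sfhow}}
\newcommand{\bghw}{\beta\textsf{-ghw}}
\newcommand{\bfhw}{\beta\textsf{-fhw}}
\newcommand{\bsubw}{\beta\textsf{-subw}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\tO}{\widetilde{O}}

\title{Conjunctive Queries with Negation:\\ Encoding Cliques Beyond the Width of Every Positive Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

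\begin{abstract}
We compare a conjunctive query with negation ($\cqneg$) with its \emph{positive completions}, obtained by deleting some negative atoms and making the others positive. Counting and direct access are known to be essentially no harder for the query than for its hardest completion. We show that, in three restricted settings, this principle fails for enumeration or decision.

For every $k\ge1$ we construct a full query with $k$ negative atoms whose completions all have generalized hypertree width at most $k+3$, and whose answers on a database of size $O(n^{20})$ are the $(21k+60)$-cliques of a given $n$-vertex graph. This yields lower bounds with exponent $1.05k+3-\varepsilon$, which exceeds the width already for one negative atom. The bounds are unconditional for monotone Boolean circuits, and for enumeration that filters a factorized superset of the answers with subpolynomial overhead per answer. They hold for combinatorial algorithms under the combinatorial clique hypothesis. They also extend to queries with only unary positive atoms and binary negative atoms.

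The construction further shows that the standard inclusion--exclusion algorithm for $\cqneg$ performs a form of fast matrix multiplication: on our smallest query it counts $81$-cliques in time $\tO(n^{80})$. We prove no lower bound for unrestricted algorithms.
\end{abstract}

\section{Introduction}

Conjunctive Queries with Negation ($\cqneg$) combine joins with antijoins. They express the violations of an integrity constraint, the difference between a join and a stored table, and graph patterns with forbidden edges. In this paper we consider full queries, of the form
\begin{equation}\label{eq:query}
Q(\bx_V)\leftarrow\bigwedge_{K\in\mE^+}R_K(\bx_K)\wedge\bigwedge_{N\in\mE^-}\neg R_N(\bx_N).
\end{equation}
For $S\subseteq\mE^-$, the \emph{positive completion} $Q^S$ keeps the positive atoms, removes the negation sign from the atoms in $S$, and drops the other negative atoms.

For positive queries, tree decompositions bound the cost of evaluation. A full query of fractional hypertree width $w$ can be enumerated on an instance $I$ with constant delay after $O(|I|^w)$ preprocessing~\cite{BDG07,OZ15}. Combining several decompositions leads to the submodular width~\cite{Marx13,PANDA}.

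For queries with negation, several results bound the cost by that of the hardest completion. Brault-Baron~\cite{BB13} observed that
\begin{equation}\label{eq:ie}
|Q(I)|=\sum_{S\subseteq\mE^-}(-1)^{|S|}\,|Q^S(I)|.
\end{equation}
Counting and deciding therefore take time $\tO(|I|^{\bfhw(Q)})$, where $\bfhw(Q)$ is the largest fractional hypertree width of a completion. Capelli et al.~\cite{CCIS26} proved that lexicographic direct access to a self-join-free query is equivalent, up to polylogarithmic factors, to direct access to all of its completions. Zhao et al.~\cite{ZFOK24} showed that if all completions are acyclic, subtraction is not needed. Such a query can be enumerated with constant delay after linear preprocessing, and aggregated over any commutative semiring with inverse-Ackermann overhead.

For enumeration beyond linear time, Frisk and Koutris~\cite{FK26} achieve constant delay after $O(|I|^{\sfhow})$ preprocessing. The width $\sfhow$, introduced in~\cite{CCIS26}, uses one variable order for all completions and can exceed $\bfhw$. They then show that two variable orders suffice to handle any cycle with a negative edge in time $O(|I|^{3/2})$. This matches $\bfhw$ on the all-negative triangle and beats it on longer cycles. They leave open which width describes the use of multiple variable orders in general.

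\subsection{Our Contributions}

All of these results are consistent with a positive answer to the following question.
\begin{quote}
\emph{Can every full $\cqneg$ query be evaluated within the width of its hardest positive completion, by choosing suitable decompositions for different parts of the data?}
\end{quote}
We give a negative answer, in three precise senses. Our main result (Theorem~\ref{thm:main}) is a query $Q_k$ with $k$ negative atoms whose completions all have generalized hypertree width at most $k+3$, and which encodes $(21k+60)$-cliques in databases of size $O(n^{20})$. Put
\[
\gamma_k=\frac{21k+60}{20}=1.05k+3 .
\]
For every $\varepsilon>0$ we obtain the following.
\begin{enumerate}
\item \textbf{Enumeration} (Theorem~\ref{thm:cover}). Suppose an algorithm builds a factorized representation of a \emph{superset} of $Q_k(I)$, traverses it, and discards non-answers and repetitions. On some instances, either the representation has size at least $|I|^{\gamma_k-\varepsilon}$, or the traversal visits polynomially many tuples per answer. This bound is unconditional and allows any number of variable orders.
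\item \textbf{Monotone circuits} (Theorem~\ref{thm:monotone}). Deciding whether $Q_k$ has an answer requires monotone Boolean circuits of size $|I|^{\gamma_k-\varepsilon}$, even when the negative relations are fixed in advance. So the overhead of aggregating without subtraction, which is inverse-Ackermann at width $1$, can be polynomial at width $4$.
\item \textbf{Combinatorial algorithms} (Corollary~\ref{cor:comb}). Under the combinatorial clique hypothesis, no combinatorial algorithm decides $Q_k$ in time $O(|I|^{\gamma_k-\varepsilon})$.
\end{enumerate}
In these settings, any width that answers the question of~\cite{FK26} must sometimes exceed $\bfhw$, and by an unbounded additive amount. The gap is already present for $Q_1$, which has $14$ variables and one negative atom. It is also present for graph patterns in which every edge is negative (Theorem~\ref{thm:graph}), so negating the edges of a graph can have the opposite effect to the one it has on cycles.

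The gap arises because the subtraction in~\eqref{eq:ie} has real computational power. Applied to $Q_1$, that formula counts $81$-cliques in time $\tO(n^{80})$ with two ordinary dynamic programs and one subtraction. This is slower than the best clique algorithms, but it is a form of fast matrix multiplication (Section~\ref{sec:example}).

Our lower bounds do not apply to algebraic enumeration algorithms, and we do not determine the optimal exponent of $Q_k$.

\section{Preliminaries}

\paragraph{The class $\cqneg$.}
All queries have the form~\eqref{eq:query}. They are safe (each variable occurs in a positive atom) and self-join-free. When we use one relation name in several atoms, each atom has its own copy of the relation. We write $|I|$ for the total number of tuples in $I$, including those of the negative relations.

\paragraph{Widths.}
A tree decomposition of a positive query is a tree of \emph{bags} of variables, such that the variables of each atom lie in a common bag and the bags containing any one variable form a connected subtree. The generalized hypertree width is at most $w$ if there is a decomposition in which every bag is covered by $w$ atoms. We write $\bghw(Q)$, $\bfhw(Q)$ and $\bsubw(Q)$ for the maximum, over all completions $Q^S$, of the generalized hypertree width, fractional hypertree width and submodular width. Then
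\[
\bsubw(Q)\le\bfhw(Q)\le\bghw(Q),
\]
and we always bound the largest of the three.

\paragraph{Encodings of Cliques.}
Graphs are simple and undirected, with vertex set $\{0,1\}^b$ and $n=2^b$. A \emph{$\kappa$-clique} is an ordered $\kappa$-tuple of pairwise adjacent vertices, which we also view as a string of $\kappa b$ bits. We call its $\kappa$ coordinates \emph{slots}.

\begin{definition}\label{def:enc}
Let $\kappa>s\ge2$ be integers. A query $Q$ is a \emph{$(\kappa,s)$-encoding} if for every $n=2^b$ there is a map $G\mapsto I_G$ from $n$-vertex graphs to instances with the following properties.
\begin{enumerate}
\item[(E1)] $I_G$ has size $O(n^s)$ and can be computed in time $\tO(n^s)$. The values of each variable are bit strings of a fixed length $O(b)$.
\item[(E2)] Reading $\kappa b$ fixed bit positions of an answer is a bijection from $Q(I_G)$ to the $\kappa$-cliques of $G$.
\item[(E3)] $I_G$ is obtained from the instance of the complete graph by deleting tuples of positive relations only. Each such tuple is kept exactly when a fixed set of $O(1)$ vertex pairs are all edges of $G$.
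\end{enumerate}
\end{definition}

\paragraph{Model of Computation.}
Running times refer to the word RAM with logarithmic word size. The query is fixed, so hidden constants may depend on it. The notation $\tO$ hides polylogarithmic factors.

\section{Encoding Cliques with Negative Atoms}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a full $\cqneg$ query $Q_k$ with $8k+6$ variables and $k$ negative atoms such that $\bghw(Q_k)\le k+3$ and $Q_k$ is a $(21k+60,\,20)$-encoding.
\end{theorem}

\paragraph{Intuition.}
The query has three groups of variables, called \emph{ports}. Each slot of the clique is visible in at least two ports, so every edge can be tested in some port. The work lies in keeping the ports consistent. Each negative atom does this for $21$ slots, which have $n^{21}$ assignments. One of these slots is a \emph{label}, and the negative atom forbids the ports to hold different labels. When the atom is dropped, the ports communicate only through two auxiliary variables with $n^{20}$ joint values. When it is made positive, they communicate through its tuples. We arrange that, given the positive atoms, there are only $O(n^{20})$ tuples to forbid.

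\subsection{Testing Equality with a Small Negative Relation}

Let $d=5b$, so that $2^d=n^5$. A \emph{label} is an element of $\{0,1\}^b$, and each label $\ell$ will have a codeword $c_\ell\in\{0,1\}^d$. For a pair $p$ of $d$-bit strings, let $\sw_\ell(p)$ be the pair obtained by exchanging the bits of the two strings at every position where $c_\ell$ is $1$. The map $\sw_\ell$ is an involution. We write $\sw_\ell(p)=(\fst_\ell(p),\snd_\ell(p))$, and for labels $\ell,m$ we put
\[
M_{\ell,m}=\{(\fst_\ell(p),\snd_m(p)) : p\in\{0,1\}^d\times\{0,1\}^d\}.
\]
The idea of swapping coordinates along codewords is due to Alon, Moitra and Sudakov~\cite{AMS13}, who used it to cover nearly complete graphs by induced matchings. We need the following version, with explicit labels.

\begin{lemma}\label{lem:code}
The set $M_{\ell,m}$ consists of the pairs $(u,v)$ such that $u$ and $v$ agree at every position where $c_\ell$ and $c_m$ differ. In time $\tO(n^7)$ one can choose the codewords so that
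\[
\sum_{\ell\ne m}|M_{\ell,m}|\le 4^d,
\]
where the sum is over ordered pairs of labels.
\end{lemma}

\begin{proof}
At a position where $c_\ell$ and $c_m$ agree, $\fst_\ell(p)$ and $\snd_m(p)$ read different strings of $p$, so their bits are arbitrary. At a position where the codewords differ, they read the same bit. This proves the first claim and gives $|M_{\ell,m}|=4^d\,2^{-\Delta(c_\ell,c_m)}$, where $\Delta$ is Hamming distance.

For a fixed word $c$, the average of $2^{-\Delta(c,c')}$ over all $c'\in\{0,1\}^d$ is $(3/4)^d$. Choose the codewords one at a time. When $j$ have been chosen, exhaustive search finds a word $c'$ for which the sum of $2^{-\Delta(c,c')}$ over the chosen words $c$ is at most $j(3/4)^d$. This takes time $\tO(n^22^d)$ in total, and
\[
\sum_{\ell\ne m}2^{-\Delta(c_\ell,c_m)}\le n^2(3/4)^d=(243/256)^b\le1.\qedhere
\]
\end{proof}

Thus the pairs with equal labels number $n\cdot4^d$, while all pairs with unequal labels together number at most $4^d$.

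\begin{example}
For a smaller illustration, take $d=2$ and two labels with codewords $00$ and $11$. There are $16$ values of $p$. Equal labels give $2\cdot16=32$ labelled pairs. Unequal labels force $u=v$ and give $2\cdot4=8$. Forbidding these $8$ pairs enforces equality of the labels and leaves $32$ solutions.
\end{example}

\subsection{The Query and Its Instance}

The query $Q_k$ has six variables $e_1,\dots,e_6$ and, for each \emph{block} $i\in[k]$, eight variables $x_i,x'_i,y_i,y'_i,p_i,p'_i,q_i,q'_i$. Define
\begin{align*}
A_0&=\{e_1,e_2,e_3,e_4\}, & B_0&=\{e_3,e_4,e_5,e_6\}, & C_0&=\{e_1,e_2,e_5,e_6\},\\
A_i&=\{x_i,p'_i,q'_i\}, & B_i&=\{y_i,y'_i\}, & C_i&=\{x'_i,p_i,q_i\}.
\end{align*}
The three ports are $A=\bigcup_{i=0}^kA_i$, $B=\bigcup_{i=0}^kB_i$ and $C=\bigcup_{i=0}^kC_i$. For every two distinct variables $z,z'$ in a common port, the query has a positive atom $E_{z,z'}(z,z')$. For every block $i$, it also has the atoms
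\begin{gather*}
L(x_i,p_i)\wedge R(y_i,p_i)\wedge R(y'_i,p'_i)\wedge L(x'_i,p'_i)\\
{}\wedge D(x'_i,p_i,q_i)\wedge D(x_i,p'_i,q'_i)\wedge\neg T(x_i,y_i,y'_i,x'_i).
\end{gather*}

We now describe $I_G$. The variables $x_i,x'_i,y_i,y'_i$ range over pairs of a label and a $d$-bit string. All other variables range over pairs of $d$-bit strings. Every variable therefore has at most $n^{10}$ values. Four relations do not depend on $G$:
\begin{align*}
L&=\{((\ell,\fst_\ell(p)),\,p)\},\qquad
R=\{((\ell,\snd_\ell(p)),\,p)\},\qquad
D=\{((\ell,u),\,p,\,\sw_\ell(p))\},\\
T&=\{((\ell,u),(m,v),(m,v'),(\ell',u')) : (u,v)\in M_{\ell,m},\ (u',v')\in M_{\ell',m},\ \text{not }\ell=m=\ell'\}.
\end{align*}
In the first line, $\ell$, $u$ and $p$ range over all possible values.

Each block owns $21$ slots: one for a label $\ell$, and five for each of four $d$-bit strings $u,v,u',v'$. Each $e_j$ owns ten slots. This makes $\kappa=21k+60$ slots. A value of a variable assigns vertices to the slots that the variable \emph{shows}. The variable $e_j$ shows its own slots, $p_i$ and $p'_i$ show none, and the others show the following slots of their block:
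\[
\begin{array}{c|cccccc}
\text{variable}&x_i&q'_i&y_i&y'_i&x'_i&q_i\\\hline
\text{port}&A&A&B&B&C&C\\
\text{slots}&(\ell,u)&(u',v')&(\ell,v)&(\ell,v')&(\ell,u')&(u,v)
\end{array}
\]
The relation $E_{z,z'}$ contains a pair of values if they agree on every slot shown by both variables, and any two distinct slots shown by $z$ or $z'$ receive adjacent vertices.

\begin{lemma}\label{lem:encodes}
$Q_k$ is a $(21k+60,\,20)$-encoding.
\end{lemma}

\begin{proof}
We have $|L|=|R|=n^{11}$, $|D|=n^{16}$ and $|E_{z,z'}|\le n^{20}$. Put $a_m=4^{-d}\sum_{\ell:\ell\ne m}|M_{\ell,m}|$. Lemma~\ref{lem:code} gives $\sum_ma_m\le1$, and so
\[
|T|=16^d\sum_m\bigl((1+a_m)^2-1\bigr)\le3\cdot16^d=3n^{20}.
\]
The explicit description of $M_{\ell,m}$ lets us list $T$ in time $\tO(n^{20})$. This proves (E1). Property (E3) holds because only the relations $E_{z,z'}$ depend on $G$, each tuple through $O(1)$ required edges.

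For (E2), consider an answer and a block $i$. The atom $E_{y_i,y'_i}$ gives $y_i$ and $y'_i$ a common label $m$. Let $\ell$ and $\ell'$ be the labels of $x_i$ and $x'_i$. By the $L$ and $R$ atoms, the strings of $(x_i,y_i)$ form a pair in $M_{\ell,m}$, and those of $(x'_i,y'_i)$ form a pair in $M_{\ell',m}$. The negative atom then forces $\ell=m=\ell'$. Put $(u,v)=\sw_\ell(p_i)$ and $(u',v')=\sw_\ell(p'_i)$. The $L$, $R$ and $D$ atoms say that the six variables in the table have exactly the values listed there.

An answer therefore assigns a single vertex to each slot. This assignment determines the answer, since $p_i=\sw_\ell(u,v)$ and $p'_i=\sw_\ell(u',v')$. Every slot is shown in at least two of the three ports, so any two slots are shown in a common port, where an $E$ atom makes their vertices adjacent. Hence the assignment is a clique.

Conversely, given a clique, assign the variables by the same formulas. All positive atoms hold. The negative atoms hold because every tuple of $T$ contains two different labels.
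\end{proof}

\subsection{Decomposing the Positive Completions}

\begin{lemma}\label{lem:width}
$\bghw(Q_k)\le k+3$.
\end{lemma}

\begin{proof}
Let $S\subseteq[k]$ be the set of blocks whose $T$ atom is made positive. Put
\[
Z_i=\begin{cases}\{x_i,y_i,y'_i,x'_i\}&\text{if }i\in S,\\ \{p_i,p'_i\}&\text{if }i\notin S.\end{cases}
\]
The root bag is $\{e_1,\dots,e_6\}\cup Z_1\cup\dots\cup Z_k$. For each port $P\in\{A,B,C\}$, attach to the root a path of bags $P^{(1)},\dots,P^{(k)}$, where
\[
P^{(j)}=P_0\cup P_1\cup\dots\cup P_j\cup Z_j\cup\dots\cup Z_k .
\]

\emph{Atoms.} The bag $P^{(k)}$ contains the whole port $P$, which accounts for the $E$ and $D$ atoms. The root contains the $T$ atoms of the blocks in $S$. An $L$ or $R$ atom of block $i$ has one variable in $Z_i$ and the other in some $P_i$, so it lies in $P^{(i)}$.

\emph{Connectivity.} Each $e_j$ occurs in the root and on two entire paths. A variable of block $i$ belongs to exactly one set $P_i$, and so it occurs in $P^{(i)},\dots,P^{(k)}$. If it also belongs to $Z_i$, it occurs in addition in the root and in the first $i$ bags of all three paths. In both cases its bags are connected.

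\emph{Covers.} Consider $P^{(j)}$. Each of $P_1,\dots,P_j$ is the variable set of one atom, and so is each $Z_i$ with $i\in S$. It remains to cover $P_0$ together with the pairs $\{p_i,p'_i\}$ of the $r$ blocks $i\ge j$ outside $S$. We match these $2r+4$ variables by $r+2$ of the $E$ atoms.

The variables $p_i$ all lie in $C$ and the variables $p'_i$ all lie in $A$, so we match within each of these two groups. If $r$ is odd, one $p_i$ and one $p'_i$ are left over. The set $P_0$ has at least two members in $C$ and at least two in $A$, so we can match them to distinct members of $P_0$. The remaining $e$ variables can be matched arbitrarily, because any two of them share a port. In total we use $j+(k-j+1)+2=k+3$ atoms. The same matching argument covers the root with $k+3$ atoms.
\end{proof}

Lemmas~\ref{lem:encodes} and~\ref{lem:width} prove Theorem~\ref{thm:main}.

\subsection{A Complete Example}\label{sec:example}

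Take $k=1$ and omit the block index. There are two completions, each decomposed into a root and three leaves. In the table, the root also contains $e_1,\dots,e_6$, and the leaf of port $P$ also contains $P_0$.
\[
\begin{array}{l|c|ccc}
&\text{root}&A&B&C\\\hline
T\text{ dropped}&p,p'&p,p',x,q'&p,p',y,y'&p,p',x',q\\
T\text{ positive}&x,y,y',x'&x,y,y',x',p',q'&x,y,y',x'&x,y,y',x',p,q
\end{array}
\]
Every bag is covered by four relations of size $O(n^{20})$. Both completions can thus be counted in time $\tO(n^{80})$, and by~\eqref{eq:ie} the difference of the two counts is the number of $81$-cliques.

To see where a factor $n$ is saved, fix $e_1,\dots,e_6$. For each of the $n^{20}$ values of $(p,p')$, the first dynamic program multiplies three sums, each over the $n$ labels of one port. This product contains $n$ wanted terms, in which the labels agree, and $n^3-n$ unwanted terms. The second dynamic program groups all unwanted terms by their tuple in $T$, and evaluates them with at most $3n^{20}$ products at the root. This is an instance of Pan's trilinear aggregation~\cite{Pan78}, carried out by a generic query evaluation algorithm.

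\section{Lower Bounds}

Throughout this section, $Q$ is a $(\kappa,s)$-encoding and $\gamma=\kappa/s$. For $Q=Q_k$ we have $\gamma=1.05k+3$.

\subsection{Enumerating from a Factorized Superset}

An enumeration algorithm need not represent $Q(I)$ exactly, since it can test a candidate tuple against the negative relations in constant time. If the negative atoms remove at most half of the positive join, for example, it can traverse that join and spend constant amortized time per answer. We therefore use a model that allows filtering.

\begin{definition}
View tuples as bit strings. A \emph{factorized circuit} $\Gamma$ is a directed acyclic graph in which every gate has a nonempty \emph{scope} of bit positions and generates a multiset of assignments to its scope.
\begin{itemize}
\item An input gate generates one assignment.
\item A union gate has two children with its own scope, and generates their multiset sum.
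\item A product gate has two children whose scopes partition its scope, and generates their Cartesian product.
\end{itemize}
The scope of the output gate is the set of all positions. We write $|\Gamma|$ for the number of gates and $\|\Gamma\|$ for the size of the output multiset. The circuit \emph{covers} $Q(I)$ if it generates every answer at least once.
\end{definition}

An algorithm that builds a cover $\Gamma$, runs through its output and filters it takes time $\Omega(|\Gamma|+\|\Gamma\|)$. The circuit may depend arbitrarily on the instance. It may use any number of variable orders or tree decompositions, and it may split values into bits as in~\cite{CCIS26}. A positive query of generalized hypertree width $w$ always has a cover of size $O(|I|^w)$ that generates each answer once and nothing else~\cite{OZ15}.

\begin{theorem}\label{thm:cover}
For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large instances $I$ with $|Q(I)|\ge|I|^{\gamma-\varepsilon}$ such that every cover $\Gamma$ of $Q(I)$ satisfies
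\[
|\Gamma|\ge|I|^{\gamma-\varepsilon}\qquad\text{or}\qquad\|\Gamma\|\ge|I|^{\delta}\,|Q(I)|.
\]
\end{theorem}

The proof uses a graph that has many cliques, although cliques are sparse in every large product set. A random graph has this property, as we verify in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
Fix $\kappa\ge2$ and $0<\alpha<1/\kappa$. For every sufficiently large $n=2^b$ there is an $n$-vertex graph with at least $n^{\kappa-\alpha\kappa^2}$ cliques of size $\kappa$ and the following property. Split the $\kappa b$ bit positions into two parts in any way, and let $U$ and $W$ be sets of assignments to the two parts with $|U|,|W|\ge n^{4\kappa\alpha}$. Then at most $2\kappa^2n^{-\alpha}|U||W|$ strings of $U\times W$ are cliques.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\alpha>0$ be small, let $G$ be the graph of Lemma~\ref{lem:random}, and put $I=I_G$ and $h=n^{4\kappa\alpha}$. The \emph{trace} of a partial assignment is its restriction to the positions in (E2). For a gate $g$, let $U_g$ be the set of traces of the assignments it generates, and call $g$ \emph{big} if $|U_g|\ge h$. Input gates are not big. For small $\alpha$ the output gate is big, because its traces include all cliques.

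A \emph{derivation} starts at the output gate and follows one child of each union gate and both children of each product gate. There are exactly $\|\Gamma\|$ derivations. If a derivation uses a gate $g$, its \emph{context} at $g$ is what remains when the part below $g$ is removed. The context assigns all positions outside the scope of $g$, and it can be completed by any derivation from $g$.

We send one walk down every derivation, starting at the output gate. To define the walks, process the gates so that parents come before children. At a gate $g$, let $W_g$ be the set of traces of the contexts of the walks that arrive at $g$.
\begin{itemize}
\item If $|W_g|\ge h$, call $g$ \emph{wide} and stop all of these walks at $g$.
\item Otherwise, each walk moves to a big child used by its derivation, taking the left one if there are two. It stops at $g$ if there is none.
\end{itemize}
Every walk visits only big gates and stops exactly once. Moreover, whether a walk arrives at $g$ depends only on its context at $g$.

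Suppose $g$ is wide. By the last observation, the traces of the derivations that stop at $g$ form exactly the set $U_g\times W_g$. So at least $|U_g||W_g|$ derivations stop at $g$, and by Lemma~\ref{lem:random} their traces include at most $2\kappa^2n^{-\alpha}|U_g||W_g|$ cliques. All wide gates together thus account for at most $2\kappa^2n^{-\alpha}\|\Gamma\|$ cliques.

Suppose $g$ is not wide. A derivation that stops at $g$ has one of fewer than $h$ traces outside the scope of $g$. It uses no big child of $g$, so inside the scope it has one of at most $\max(2h,h^2)=h^2$ traces. Such a gate accounts for at most $h^3$ cliques.

Every clique is the trace of some derivation, and so
\[
|Q(I)|\le h^3\,|\Gamma|+2\kappa^2n^{-\alpha}\,\|\Gamma\|.
\]
One of the two terms is at least $|Q(I)|/2$. Since $|Q(I)|\ge n^{\kappa-\alpha\kappa^2}$, we get
\[
|\Gamma|\ge\tfrac12\,n^{\kappa-\alpha(\kappa^2+12\kappa)}\qquad\text{or}\qquad\|\Gamma\|\ge\frac{n^\alpha}{4\kappa^2}\,|Q(I)|.
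\]
As $|I|=O(n^s)$, the theorem follows for large $n$ by taking $\alpha(\kappa^2+12\kappa)<s\varepsilon$ and $\delta=\alpha/(2s)$.
\end{proof}

\subsection{Deciding and Aggregating Without Subtraction}

Fix an instance $I$. Let $f_{Q,I}$ be the Boolean function with one input for each tuple of a positive relation, which is true when the selected tuples and the unchanged negative relations yield an answer. This function is monotone.

\begin{theorem}\label{thm:monotone}
For every $\varepsilon>0$ there are arbitrarily large instances $I$ such that every circuit of binary AND and OR gates for $f_{Q,I}$ has at least $|I|^{\gamma-\varepsilon}$ gates.
\end{theorem}

\begin{proof}
Let $I$ be the instance of the complete graph on $n$ vertices. By (E3), the input belonging to each tuple can be replaced by a conjunction of $O(1)$ edge variables. This adds $O(n^s)$ gates, and by (E2) the resulting circuit decides whether a graph has a $\kappa$-clique. Alon and Boppana~\cite{AB87} proved that, for fixed $\kappa\ge3$, every monotone circuit for this problem has $\Omega(n^\kappa/(\log n)^\kappa)$ gates. The claim follows from $\kappa>s$ and $|I|=O(n^s)$.
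\end{proof}

Now give each positive tuple a weight, and consider the sum over all answers of the product of their weights. An arithmetic circuit for this sum that has no subtraction or negative constants becomes a monotone circuit for $f_{Q,I}$ when we record only which values are nonzero. The same holds over the $(\min,+)$ semiring when we record which values are finite. Both kinds of circuits therefore need $|I|^{1.05k+3-\varepsilon}$ gates for $Q_k$. With subtraction, the weighted form of~\eqref{eq:ie} gives a circuit with $O(|I|^{k+3})$ gates.

The \emph{combinatorial clique hypothesis} states that, for every $\kappa\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects $\kappa$-cliques in time $O(n^{\kappa-\varepsilon})$. The term ``combinatorial'' is informal and excludes fast matrix multiplication; see~\cite{AFS24} for a discussion and~\cite{CLW26} for recent upper bounds.

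\begin{corollary}\label{cor:comb}
Under the combinatorial clique hypothesis, for every $\varepsilon>0$, no combinatorial algorithm decides whether $Q_k(I)$ is empty in time $O(|I|^{1.05k+3-\varepsilon})$.
\end{corollary}

\begin{proof}
Pad the graph with isolated vertices until $n$ is a power of two, and run the algorithm on $I_G$. The reduction uses $G$ only to filter fixed tables by adjacency tests. The total time is $\tO(n^{20}+n^{\kappa-20\varepsilon})$, where $\kappa=21k+60$.
\end{proof}

For unrestricted algorithms we have only the reduction. Enumerating $Q_k$ with constant delay after $O(|I|^{k+3})$ preprocessing would enumerate $\kappa$-cliques with constant delay after $\tO(n^{\kappa-k})$ preprocessing. We do not state this as a conditional lower bound, since the weighted clique hypotheses normally used for such bounds have been refuted~\cite{AVW26}.

\section{Graph Queries with Only Negative Edges}

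The query $Q_k$ uses positive atoms to cover its bags and negative atoms of arity four. Neither feature is needed for the gap.

\begin{theorem}\label{thm:graph}
For all $k,t\ge1$ there is a full $\cqneg$ query $Q_{k,t}$, whose positive atoms are unary and whose negative atoms are binary, such that $\bghw(Q_{k,t})\le k+3$ and $Q_{k,t}$ is a $((21k+60)t,\,20t+4)$-encoding.
\end{theorem}

The proof is in Appendix~\ref{app:graph}. It merges the variables of a block within each port and splits the positive constraints into small tests, whose complements are cheap to store.

The exponent $(21k+60)t/(20t+4)$ exceeds $k+3$ for $t\ge17$ and tends to $1.05k+3$ as $t$ grows. Theorems~\ref{thm:cover} and~\ref{thm:monotone}, and the proof of Corollary~\ref{cor:comb}, apply with this exponent. Making all edges of $Q_{k,t}$ positive gives an ordinary graph pattern query, which can be enumerated with constant delay after $O(|I|^{k+3})$ preprocessing. In the three settings above, negating its edges makes it polynomially harder.

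\section{Related Work}

\paragraph{Conjunctive Queries with Negation.}
Brault-Baron~\cite{BB12,BB13} related easy queries with negation to $\beta$-acyclicity and signed-acyclicity, and Zhao et al.~\cite{ZFOK24} extended this to constant delay and semiring aggregation. Widths that maximize over subsets of the edges go back to Gottlob and Pichler~\cite{GP01}. Beyond the acyclic case, upper bounds are known in terms of nest-set width~\cite{Lan21}, hyperorder width~\cite{CCIS26,FK26}, and the degrees of the negated relations~\cite{ANOS19}. To our knowledge, none of the published lower bounds for $\cqneg$ exceeds $\bfhw$.

\paragraph{Lower Bounds for Positive Queries.}
Fan, Koutris and Zhao~\cite{FKZ23} derive lower bounds by embedding cliques into the hypergraph of a query. Their exponent is at most the submodular width, so applying it to a completion cannot give our results. They also prove semiring circuit bounds~\cite{FKZ24}. Berkholz and Vinall-Smeeth~\cite{BV23} use random graphs and product sets to bound the size of exact factorized representations. Theorem~\ref{thm:cover} follows that approach, and adds the density estimate and the charging argument needed to allow non-answers.

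\paragraph{Induced Matchings and Matrix Multiplication.}
The swap operation comes from~\cite{AMS13}, and the division of a clique among three parties from Ne\v{s}et\v{r}il and Poljak~\cite{NP85}. Multiplying sums and then removing the cross terms is Pan's method~\cite{Pan78}, which Solomonik and Bl\"aser~\cite{SB26} have recently applied to families of tensor contractions. What is new here is that the aggregated products and the cross terms can be the positive completions of one query, with the cost of both certified by hypertree width alone.

\section{Conclusion}

We have shown that a single negative atom lets a query encode larger cliques than the widths of its positive completions would suggest. As a result, $\bfhw$ cannot be attained by filtering factorized supersets, by monotone circuits, or, under the combinatorial clique hypothesis, by combinatorial algorithms. Our ratio tends to $21/20$ and is not optimized. It remains open how large the ratio can be, at which width the gap first appears, and whether algebraic algorithms can enumerate every full $\cqneg$ query within $\bfhw$.

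\appendix

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Put $\theta=n^{-\alpha}$ and $\tau=\lceil n^{2\alpha}\rceil$, and include each edge independently with probability $\theta$.

\paragraph{Choosing the graph.}
An ordered pair of vertices has $2b$ bits. Any split of these positions into a row part and a column part arranges the ordered pairs in a matrix. We require the following property.
\begin{quote}
$(*)$ For every split, every submatrix with at most $\tau$ rows and at most $\tau$ columns contains at most $4\theta\tau^2$ adjacent pairs.
\end{quote}
A fixed submatrix involves at most $\tau^2$ unordered pairs, each at most twice. By the Chernoff bound, more than $2\theta\tau^2$ of them are edges with probability at most $\exp(-\theta\tau^2/3)\le\exp(-n^\alpha\tau/3)$. There are at most $n^2(n^2+1)^{2\tau}$ choices of split and submatrix, so $(*)$ fails with probability $o(n^{-\kappa})$.

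The number of $\kappa$-cliques is always at most $n^\kappa$, and its expectation is $(1-o(1))\,n^\kappa\theta^{\binom\kappa2}$. For large $n$, some graph therefore satisfies $(*)$ and has at least $n^{\kappa-\alpha\kappa^2}$ cliques. Fix such a graph.

Let $\mu$ and $\nu$ be nonnegative weights on the rows and on the columns of a split, each with total at most $1$ and all entries at most $1/\tau$. Each is a convex combination of vectors $\tau^{-1}\mathbf 1_X$ with $|X|\le\tau$. Hence $(*)$ gives
\begin{equation}\label{eq:mix}
\sum_{(r,c)\text{ an adjacent pair}}\mu(r)\,\nu(c)\le4\theta .
\end{equation}

\paragraph{Bounding the density.}
Let $U$ and $W$ be as in the lemma. For large $n$ we have $|U|,|W|\ge\tau^\kappa/\theta$. Call $u\in U$ \emph{rare} on a set of slots if at most $|U|/\tau$ members of $U$ agree with $u$ on all the bits it assigns in those slots. Define rarity in $W$ in the same way. An assignment that is rare on a set of slots is rare on every larger set.

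On a single slot, fewer than $\tau$ patterns are not rare. So at most $\tau^\kappa\le\theta|U|$ members of $U$ are rare on no single slot, and likewise at most $\theta|W|$ members of $W$. Outside a set of at most $2\theta|U||W|$ pairs, every $(u,w)\in U\times W$ thus has two distinct slots $i,j$ such that both $u$ and $w$ are rare on $\{i,j\}$.

Fix $i<j$. The $2b$ bits of these two slots are split between $U$ and $W$. For a row pattern $r$, let $\mu(r)$ be the fraction of $U$ with that pattern if this fraction is at most $1/\tau$, and $0$ otherwise. Define $\nu$ from $W$ in the same way. By~\eqref{eq:mix}, at most $4\theta|U||W|$ pairs $(u,w)$ have both members rare on $\{i,j\}$ and adjacent vertices in slots $i$ and $j$. Summing over $i<j$, the fraction of cliques in $U\times W$ is at most $2\theta+4\theta\binom\kappa2\le2\kappa^2\theta$. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

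Call a string of $b$ bits a \emph{digit}, and apply Lemma~\ref{lem:code} with $tb$ in place of $b$. A label now has $t$ digits, and $d=5tb$.

\paragraph{Large variables.}
The \emph{large} variables are $e_1,e_2,e_3$, with $20t$ digits each, and $w_i,x_i,y_i,z_i$ for every block $i\in[k]$. The values in a block will be required to have the form
\begin{equation}\label{eq:form}
\begin{aligned}
w_i&=(p,p'), & x_i&=(\ell,\ \fst_\ell(p),\ \sw_\ell(p')),\\
y_i&=(m,\ \snd_m(p),\ \snd_m(p')),\qquad & z_i&=(\ell',\ \fst_{\ell'}(p'),\ \sw_{\ell'}(p)).
\end{aligned}
\end{equation}
Each large variable has a unary positive atom that contains all strings of its length, of which there are at most $n^{20t}$. The ports are
\[
\{e_1,e_2,x_1,\dots,x_k\},\qquad\{e_2,e_3,y_1,\dots,y_k\},\qquad\{e_1,e_3,z_1,\dots,z_k\}.
\]
A block owns $21t$ slots, one for each digit of $\ell,u,v,u',v'$. The variable $x_i$ shows $(\ell,u,u',v')$, the variable $y_i$ shows $(\ell,v,v')$, and $z_i$ shows $(\ell,u',u,v)$. Each $e_j$ shows $20t$ slots of its own. There are $(21k+60)t$ slots, and each is shown in at least two ports.

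\paragraph{Atoms.}
For each block we add $\neg T_1(x_i,y_i)$ and $\neg T_2(z_i,y_i)$. The relation $T_1$ consists of all pairs $(x_i,y_i)$ of the form~\eqref{eq:form} with $\ell\ne m$, and $T_2$ consists of all pairs $(z_i,y_i)$ of that form with $\ell'\ne m$. A pair in $T_1$ is specified by $\ell$, $m$, an element of $M_{\ell,m}$ and $p'$. Hence $|T_1|\le16^d=n^{20t}$, and $T_1$ can be listed in time $\tO(n^{20t})$. The same holds for $T_2$.

It remains to enforce~\eqref{eq:form} and adjacency. Regard the digits of a codeword as additional digits of the variable that carries its label. A digit of $\sw_\ell(p)$ depends on one digit of $c_\ell$ and two digits of $p$. So~\eqref{eq:form} is a conjunction of a constant number of \emph{tests}, each of which reads four digits from $w_i$ and one other large variable. For every two slots we add one more test, which reads their digits in a port that shows both and requires them to be adjacent in $G$.

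For each test we introduce a \emph{small} variable that ranges over tuples of at most four digits. Its unary positive atom lists the tuples that pass the test. For each large variable read by the test, a binary negative atom lists all pairs of a large value and a tuple of digits that disagree on a digit read from that variable. This relation has at most $n^{20t+4}$ tuples and does not depend on $G$.

Properties (E1) and (E3) now hold with $s=20t+4$. An assignment of the large variables extends to the small variables exactly when it passes all tests, and the extension is unique. Given~\eqref{eq:form}, the atoms $\neg T_1$ and $\neg T_2$ hold exactly when $\ell=m=\ell'$. In that case all variables agree on the slots they show, and the slots determine $w_i$. The adjacency tests then give (E2).

\paragraph{Width.}
Fix a completion. In block $i$, let $Z_i=\{x_i,y_i\}$ if the $T_1$ atom is present. Let $Z_i=\{y_i,z_i\}$ if only the $T_2$ atom is present, and $Z_i=\{w_i\}$ if neither is. In each case one atom covers $Z_i$. To each of $x_i,y_i,z_i$ we assign a sequence of \emph{transition sets}.
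\begin{itemize}
\item A variable in $Z_i$ gets the empty sequence.
\item If $Z_i=\{w_i\}$, each of the three variables gets one set, consisting of itself and $w_i$.
\item If $Z_i=\{x_i,y_i\}$, then $z_i$ gets $\{x_i,y_i,w_i\}$, followed by $\{y_i,w_i,z_i\}$ if the $T_2$ atom is present and by $\{w_i,z_i\}$ otherwise.
\item If $Z_i=\{y_i,z_i\}$, then $x_i$ gets $\{y_i,z_i,w_i\}$, followed by $\{w_i,x_i\}$.
\end{itemize}
Every transition set is covered by two atoms of the completion.

The root bag is $\{e_1,e_2,e_3\}\cup Z_1\cup\dots\cup Z_k$, and one path is attached to it for each port. This path goes through $i=1,\dots,k$ and has one bag for each transition set of the port's variable in block $i$. That bag contains the transition set, the two $e$ variables of the port, the port's variables in the blocks before $i$, and $Z_{i+1},\dots,Z_k$. The path ends with a bag equal to the port. The root is covered by $k+3$ atoms, each transition bag by $2+2+(k-1)=k+3$ atoms, and each port by $k+2$ atoms.

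A variable of $Z_i$ occurs in the root and in an initial segment of each path. Any other variable of block $i$ occurs in one contiguous segment of one path. Each $e_j$ occurs in the root and on two entire paths. Connectivity therefore holds.

Every $T_1$ or $T_2$ atom that is present lies in a bag. Each $w_i$ shares a bag with each of $x_i,y_i,z_i$, and each port is a bag. So for every test, some bag contains the large variables it reads. To that bag we attach a leaf consisting of those variables and the small variable of the test. This leaf contains all atoms of the test and is covered by at most three unary atoms. Hence the completion has generalized hypertree width at most $k+3$. \qed

\end{document}
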